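# Heteroscedastic oracle inequalities for the intensity of a Poisson process via concentration level by level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an oracle inequality for penalized projection estimators of a Poisson intensity in which the complexity of a model is paid at the local noise level rather than at the largest one. It holds for every countable collection of finite dimensional spaces of bounded functions and for every integrable, square integrable intensity. It has no remainder term, and its leading constant is arbitrarily close to one. For histograms built from any finite family of cells, it bounds the risk by the oracle risk times the logarithm of the number of cells, uniformly in the intensity, and this factor cannot be improved. We also close the gap between the known upper and lower bounds on Besov balls with prescribed mean. The main tool is a concentration inequality which treats the levels of the estimator separately.

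*Mathematics Subject Classification:* 60E15, 62G05, 62G07

*Key words:* Poisson process – Model selection – Heteroscedasticity – Penalized projection estimator – Concentration inequalities

## 1. Introduction

Let $N$ be a Poisson process on a measurable space $\mathbb X$, with unknown intensity $s$ with respect to a $\sigma$-finite measure $\mu$. We assume only that $s\in\mathbb L^1(\mu)\cap\mathbb L^2(\mu)$, and we write
$$\|f\|^2=\int f^2d\mu,\qquad N(f)=\int f\,dN,\qquad \nu(f)=\int fs\,d\mu,\qquad \bar N=N-\nu .$$

Let $\{S_m,\ m\in\mathcal M\}$ be finite dimensional subspaces of $\mathbb L^2(\mu)$, called models. If $(\varphi_i)$ is an orthonormal basis of $S_m$, the projection estimator and its empirical variance are
$$\hat s_m=\sum_iN(\varphi_i)\varphi_i,\qquad \hat V_m=N\Big(\sum_i\varphi_i^2\Big).$$
Let $s_m$ be the orthogonal projection of $s$ on $S_m$ and $V_m=\mathbb E\hat V_m$. Then $\mathbb E\|s-\hat s_m\|^2=\|s-s_m\|^2+V_m$. Given a possibly random penalty, the **penalized projection estimator** (p.p.e.) is $\tilde s=\hat s_{\hat m}$, where $\hat m$ minimizes
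$$\gamma(\hat s_m)+\mathrm{pen}(m),\qquad \gamma(t)=\|t\|^2-2N(t). \tag{1.1}$$
The goal is an **oracle inequality**
$$\mathbb E\|s-\tilde s\|^2\le C_{\mathbb X}\inf_{m\in\mathcal M}\mathbb E\|s-\hat s_m\|^2, \tag{1.2}$$
with a moderate factor $C_{\mathbb X}$ which does not depend on $s$.

This problem was studied by P. Reynaud-Bouret [16], following the work of L. Birgé and P. Massart on densities [8]. (Her squared norms and penalties are ours divided by $\mu(\mathbb X)$.) Theorem 1 of [16] concerns collections with polynomially many models per dimension, under a restriction on the size of the models. It gives
$$\mathbb E\|s-\tilde s\|^2\le C\inf_m\{\|s-s_m\|^2+\mathbb E\,\mathrm{pen}(m)\}+C', \tag{1.3}$$
where $C'$ depends on $\|s\|_\infty$, among other quantities. Theorem 2 of [16] treats larger collections under further assumptions. Each model has a weight $\Delta_m$, with $\sum e^{-\Delta_m}$ bounded, and the risk bound contains $M\Delta_m$, where $M$ is essentially $\|s\|_\infty$.

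The factor $M$ is the price of **heteroscedasticity**, a difficulty pointed out in [16]. The noise level at $x$ is $s(x)$, but the whole weight is charged at the highest level. Consider a step function with one step of height $D$ and $D$ steps of height one. Its oracle risk is at most $2D$, whereas $M\Delta_m$ is at least of order $D^2$ for the usual weights on irregular partitions. The same factor separates the upper bound of [16] on Besov balls from the lower bound, which involves the mean of $s$.

Later work has removed several of the restrictions.

- For densities, M. Lerasle [14] and S. Arlot and M. Lerasle [2] obtain leading constants close to one, and P. Bellec [4] obtains the constant one for aggregation. Their remainder terms depend on norms of the unknown function.
- M. Kroll [12] proves further concentration inequalities for Poisson processes and applies them to adaptive estimation.
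- L. Birgé [6] and Y. Baraud and L. Birgé [3] avoid the sup-norm by working with the Hellinger loss.
- For the quadratic loss, the most general result we know is that of L. Birgé [7], which covers arbitrary models and unbounded densities. His estimator is not constructive, and one global level (the sup-norm or a truncation level) still multiplies the whole complexity.
- The true variances do appear in the bounds of P. Reynaud-Bouret and V. Rivoirard [17] for thresholding in one wavelet basis. They also appear in those of K. Bertin, E. Le Pennec and V. Rivoirard [5], under conditions on the Gram matrix of a dictionary. Neither setting covers the choice among arbitrary partitions.

We replace $M\Delta_m$ by
$$\int_0^\infty\Delta\big(\text{the part of the model } m \text{ on which } |\hat s_m| \text{ exceeds } h\big)\,dh .$$
With this term in the penalty, Theorem 1 below gives (1.3) with $C'=0$. There is no condition on the number or the dimensions of the models, and $s$ need not be bounded. For histograms and piecewise polynomials the new term is at most a logarithmic multiple of $\hat V_m$, so that (1.2) itself holds.

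Three ideas in the proof come from earlier work. Bounding a supremum by a Gaussian perturbation is the PAC-Bayesian method of O. Catoni and I. Giulini [10]; see also N. Zhivotovskiy [20]. Splitting a quadratic loss over levels goes back to M. Schervish [18] and to the excess mass approach (see W. Polonik [15]). The trade-off between a truncation level and the part of $s$ above it appears in [7]. To our knowledge, the penalty above and the resulting inequalities are new.

Section 2 contains the oracle inequalities and Section 3 the lower bounds. Section 4 compares them on Besov balls. The concentration inequalities are stated in Section 5, and the proofs are gathered in Section 6.

## 2. Model selection at the local noise level

### 2.1. A general theorem

**Definition 1.** Let $\Lambda$ be a countable set. A *piece* $\lambda\in\Lambda$ consists of a measurable set $I_\lambda$ and a finite dimensional space $E_\lambda\subset\mathbb L^2(\mu)$ of bounded functions vanishing outside $I_\lambda$. Each $m\in\mathcal M$ is a finite set of pieces whose sets $I_\lambda$ are pairwise disjoint, and $S_m=\bigoplus_{\lambda\in m}E_\lambda$.

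We fix everywhere defined, bounded versions of an orthonormal basis of each $E_\lambda$. Pieces of different models may overlap in any way. Every countable collection of finite dimensional spaces of bounded functions fits Definition 1: declare each model to be a single piece, with $I_\lambda=\mathbb X$.

Let $\mathcal A$ be the set of all subsets of members of $\mathcal M$. The notations $S_a$ and $\hat V_a$ extend to $a\in\mathcal A$, and we put $I_a=\bigcup_{\lambda\in a}I_\lambda$.

**Definition 2.** A *weight* is a function $\Delta$ on $\mathcal A$, nondecreasing for inclusion, such that
$$\Delta(\emptyset)=0,\qquad \Delta(a)\ge1\ \text{ for } a\ne\emptyset,\qquad \sum_{a\neq\emptyset}e^{-\Delta(a)}\le1 .$$
For $t=\sum_{\lambda\in m}t_\lambda\in S_m$, we set
$$H_m(t)=\int_0^\infty\Delta\big(\{\lambda\in m:\|t_\lambda\|_\infty>h\}\big)\,dh,\qquad \hat H_m=H_m(\hat s_m).$$

Clearly
$$\|t\|_\infty\le H_m(t)\le\Delta(m)\|t\|_\infty. \tag{2.1}$$

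**Theorem 1.** *Let $1<c\le2$ and $0<\varepsilon\le1/3$, with $2\varepsilon<c-1$. Put $\kappa=162\,\varepsilon^{-1}\log(40/\varepsilon)$. Let $\Delta$ be a weight, and assume that*
$$\mathrm{pen}(m)\ge c\hat V_m+\kappa\hat H_m\qquad\text{for all } m\in\mathcal M .$$
*Then, for every intensity $s\in\mathbb L^1\cap\mathbb L^2$,*
$$\mathbb E\|s-\tilde s\|^2\le\frac{1+\varepsilon}{c-1-2\varepsilon}\ \inf_{m\in\mathcal M}\big\{\|s-s_m\|^2+\mathbb E\,\mathrm{pen}(m)-V_m\big\}. \tag{2.2}$$
*In particular, if $\mathrm{pen}(m)=2\hat V_m+\kappa\hat H_m$, then*
$$\mathbb E\|s-\tilde s\|^2\le\frac{1+\varepsilon}{1-2\varepsilon}\ \inf_{m\in\mathcal M}\big\{\mathbb E\|s-\hat s_m\|^2+\kappa\,\mathbb E\hat H_m\big\}. \tag{2.3}$$

*Remarks.* The penalty uses no information on $s$. The constant $\kappa$ has not been optimized and is too large for practical use. If $\mathcal M$ is infinite and the minimum in (1.1) is not attained, a minimizer up to $\delta$ satisfies the same bounds with $\delta$ added inside the braces.

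The gain in (2.1) comes from models made of several pieces. For a single piece, $\hat H_m=\Delta(m)\|\hat s_m\|_\infty$. Since a projection can increase the sup-norm, we do not claim that (2.2) contains every instance of the abstract Theorem 2 of [16]. We now compare it with Theorem 1 and Proposition 2 of that paper.

### 2.2. Polynomial collections

Let $n=\mu(\mathbb X)<\infty$, $\rho=\nu(\mathbb X)/n>0$, $D_m=\dim S_m$ and $\mathbb D_m=n\|\sum_i\varphi_i^2\|_\infty\ge D_m$. Theorem 1 of [16] assumes that $\mathbb D_m\le n$ and that at most $\Gamma D^R$ models have dimension $D$.

Treat each nonzero model as one piece, with weight
$$\Delta(m)=1+\log(1+\Gamma)+(R+2)\log(1+D_m).$$
We have $\|\hat s_m\|_\infty^2\le\mathbb D_m\|\hat s_m\|^2/n$ and $V_m\le\rho\,\mathbb D_m\le\rho n$. Hence, for every $\delta>0$,
$$\kappa\,\mathbb E\hat H_m\le\kappa\,\Delta(m)\sqrt{\mathbb D_m(\rho+\|s\|^2/n)}\le\delta\,\mathbb D_m+C',$$
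where $C'$ depends only on $\delta,\varepsilon,\Gamma,R,\rho$ and $\|s\|^2/n$.

Each of the three penalties of that theorem is at least $c\hat V_m$ for some $c>1$, and its expectation is at least a constant times $\mathbb D_m$. Adding $\kappa\hat H_m$ to any of them therefore gives (1.3), with a constant $C'$ which no longer involves $\|s\|_\infty$.

### 2.3. Histogram selection

Let $\Lambda$ be a countable family of cells $I$ with $0<\mu(I)<\infty$, and let $E_I$ be spanned by $\mathbb 1_I$. Let $\mathcal M$ be any collection of finite families of disjoint cells. Choose numbers $\ell_I\ge1$ with $\sum_Ie^{-\ell_I}\le1/2$. Then $\Delta(a)=\sum_{I\in a}\ell_I$ is a weight, because $e^{1/2}-1\le1$. The penalty in (2.3) is $\sum_{I\in m}(2+\kappa\ell_I)N(I)/\mu(I)$, and we obtain
$$\mathbb E\|s-\tilde s\|^2\le\frac{1+\varepsilon}{1-2\varepsilon}\inf_{m\in\mathcal M}\Big\{\|s-s_m\|^2+\sum_{I\in m}(1+\kappa\ell_I)\frac{\nu(I)}{\mu(I)}\Big\}. \tag{2.4}$$
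Each cell pays its weight at the mean level of $s$ on that cell.

The same mechanism applies to other pieces. Let $K_\lambda(x,y)=\sum_i\varphi_i(x)\varphi_i(y)$ be the projection kernel of $E_\lambda$.

**Corollary 1.** *Assume that $\Lambda$ is finite and that $|K_\lambda(x,y)|\le AK_\lambda(y,y)$ for all $\lambda,x,y$. Let $0<\varepsilon\le1/3$, $\ell=\kappa A\log(3|\Lambda|)$ and $\mathrm{pen}(m)=(2+\ell)\hat V_m$. Then, for every $s\in\mathbb L^1\cap\mathbb L^2$,*
$$\mathbb E\|s-\tilde s\|^2\le\frac{1+\varepsilon}{1-2\varepsilon}\inf_{m\in\mathcal M}\big\{\|s-s_m\|^2+(1+\ell)V_m\big\}.$$
*Thus (1.2) holds with $C_{\mathbb X}$ equal to an absolute constant times $A\log(3|\Lambda|)$.*

One can take $A=1$ for histograms. When $\mu$ is a multiple of Lebesgue measure, one can take $A=d^2$ for polynomials of degree less than $d$ on intervals. Note that $|\Lambda|$ counts the pieces, while the number of models may be exponentially larger.

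Consider for instance all partitions into intervals based on a grid of $q$ cells. Then (1.2) holds with $C_{\mathbb X}=O(\log q)$, however fine the grid is. The criterion is additive over intervals, so dynamic programming computes $\tilde s$ in $O(q^2)$ operations. This is the Poisson version of the partition problem which motivates [7].

Finally, take an arbitrary weighted collection of partitions of a grid of $q$ cells of measure $w$, and treat each partition as one piece. Let $M$ be the largest mean of $s$ on a cell. The Laplace transform of the counts gives $\mathbb E\|\hat s_m\|_\infty\le2M+(\log q)/w$. So we recover the bound of Proposition 2 of [16], with $M$ replaced by this quantity. The hypothesis on the grid made there gives $(\log q)/w\le1/\log n$.

## 3. Lower bounds for the minimax risk

### 3.1. Step functions

**Proposition 1.** *Let $\mathbb X$ be an interval divided into $D$ consecutive blocks, each made of $q\ge4$ intervals of measure $w$. Let $h_1,\dots,h_D\ge(\log q)/w$. There is a finite set $\mathcal S$ of intensities with the following two properties.*

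1. *Each $s\in\mathcal S$ is a histogram on a partition $m$ into at most $3D$ intervals based on the grid, with $V_m\le4\sum_ih_i$.*
2. *Every estimator $\hat s$ satisfies*
$$\max_{s\in\mathcal S}\mathbb E\|s-\hat s\|^2\ge\frac{\log q}{16}\sum_{i=1}^Dh_i .$$

For $D\le q$, Corollary 1 bounds the risk on $\mathcal S$ by a constant times $(\log q)\sum_ih_i$. It is therefore sharp for every such profile of heights. The global quantity $D(\log q)\max_ih_i$ can be almost $D$ times larger.

The case $D=1$ shows that no estimator satisfies (1.2) for all $s$, over the interval partitions of a grid of $q$ cells, with $C_{\mathbb X}<(\log q)/64$.

### 3.2. Besov balls

Let $\mathbb X=[0,1]$ and $d\mu=n\,dx$, and let $\|\cdot\|_p$ denote the norm of $\mathbb L^p(dx)$. Fix an integer $d$, and let $1\le p\le2$ and $1/p<\alpha<d$. With $\omega_d$ the modulus of smoothness of order $d$, the norm of $B^\alpha_{p,\infty}$ is
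$$\|f\|_B=\|f\|_p+\sup_{h>0}h^{-\alpha}\omega_d(f,h)_p .$$
Up to equivalence of norms, the balls studied in [16] are
$$\mathcal B(\rho,R)=\Big\{s\ge0:\ \int_0^1s\,dx=\rho,\ \|s-\rho\|_B\le R\Big\}.$$
Put
$$\bar M=\rho\,\max(1,R/\rho)^{\frac1{\alpha+1-1/p}},\qquad \tau=\frac{1/p-1/2}{\alpha},\qquad \psi_n=R^{\frac2{2\alpha+1}}\Big(\frac{\rho^{1-\tau}\bar M^{\tau}}n\Big)^{\frac{2\alpha}{2\alpha+1}} .$$
The proofs will show that $\bar M$ is the order of the largest sup-norm in $\mathcal B(\rho,R)$.

**Proposition 2.** *There is $c_0=c_0(\alpha,p,d)>0$ such that, for all $\rho,R>0$,*
$$\liminf_{n\to\infty}\ \psi_n^{-1}\inf_{\hat s}\sup_{s\in\mathcal B(\rho,R)}\mathbb E\|s-\hat s\|_2^2\ge c_0 .$$

## 4. The risk of the p.p.e. and the minimax risk

We keep the setting of Section 3.2 and select among dyadic piecewise polynomials, as N. Akakpo does in [1]. The pieces are the dyadic intervals of length at least $1/n$, each with the polynomials of degree less than $d$. The collection $\mathcal M$ consists of all partitions of $[0,1]$ into such intervals.

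For $a\in\mathcal A$, let $T(a)$ be the tree of dyadic intervals which contain a member of $a$. It determines $a$, and there are at most $4^k$ such trees with $k$ nodes. Hence $\Delta(a)=3|T(a)|$ is a weight, and
$$\hat H_m=3\sum_{J\in T(m)}\sup_J|\hat s_m| . \tag{4.1}$$
Let $\tilde s$ be the p.p.e. of (2.3), with $\varepsilon=1/4$. It depends on none of $\alpha,p,\rho,R$.

**Proposition 3.** *There is $C_0=C_0(\alpha,p,d)$ such that, for all $\rho,R>0$,*
$$\limsup_{n\to\infty}\ \psi_n^{-1}\sup_{s\in\mathcal B(\rho,R)}\mathbb E\|s-\tilde s\|_2^2\le C_0 .$$

The lower bound of [16] corresponds to $\tau=0$, and the upper bound in Section 4.4 of [16] corresponds to $\tau=1$. For $p<2$ we have $0<\tau<1/2$, so neither gives the right dependence on $R/\rho$. The effective noise level is the weighted geometric mean $\rho^{1-\tau}\bar M^\tau$, and the p.p.e. attains it adaptively.

## 5. Concentration inequalities

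Let $\phi(z)=e^z-1-z$. Our first inequality controls a supremum over an affine space directly by the empirical variance.

**Proposition 4.** *Let $S$ be a space with an orthonormal basis of bounded functions $\varphi_1,\dots,\varphi_D$, and let $K=\sum_i\varphi_i^2$. For every bounded function $f_0$ and every $v>0$,*
$$\mathbb E\exp\ \sup_{g\in S}\Big\{\bar N(f_0+g)-\nu\big(\phi(f_0+g)\big)-\frac v2N(K)-\frac{\|g\|^2}{2v}\Big\}\le1 .$$

We apply it at each dyadic level, with a Laplace parameter adapted to that level.

**Theorem 2.** *Assume that $s\le M$, where $0<M<\infty$. Let $1\le c\le2$, $0<\varepsilon\le1/3$ and $\kappa_0=160\,\varepsilon^{-1}\log(40/\varepsilon)$. There is an integrable random variable $\xi$, with $\mathbb E\xi\le\varepsilon M/2$, such that the following holds almost surely. For every $m\in\mathcal M$ and $t\in S_m$, there is $u\in S_m$ with*
$$\|u\|_\infty\le2\|t\|_\infty,\qquad\langle s-u,t-u\rangle\le0, \tag{5.1}$$
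*and*
$$2\bar N(t-s)+2(c-1)\bar N(t-u)\le c\|t-u\|^2+c\hat V_m+\varepsilon\|t-s\|^2+\kappa_0H_m(t)+\xi . \tag{5.2}$$

The function $u$ replaces $s_m$, whose sup-norm is not controlled by that of $t$. The bound $M$ does not multiply any weight. In the proof of Theorem 1 it will be the height of the highest point of a Poisson process under the graph of $s$.

## 6. Proofs

### 6.1. Concentration inequalities

#### 6.1.1. Proof of Proposition 4

For $g\in S$, put
$$\Psi(g)=N\big(f_0+g-vK/2\big)-\nu\big(e^{f_0+g-vK/2}-1\big).$$
Campbell's formula gives $\mathbb Ee^{\Psi(g)}=1$.

Let $G=\sqrt v\sum_i\eta_i\varphi_i$, where the $\eta_i$ are independent standard Gaussian variables, independent of $N$. Let $W=\mathbb E_Ge^{\Psi(G)}$. Then $\mathbb EW=1$ by Fubini's theorem. Shifting the Gaussian vector and using Jensen's inequality, we get, for every $g\in S$,
$$W=\mathbb E_G\exp\Big(\Psi(g+G)-\frac{\langle g,G\rangle}v-\frac{\|g\|^2}{2v}\Big)\ge\exp\Big(\mathbb E_G\Psi(g+G)-\frac{\|g\|^2}{2v}\Big).$$
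Since $G(x)$ is centered Gaussian with variance $vK(x)$,
$$\mathbb E_G\Psi(g+G)=N(f_0+g)-\frac v2N(K)-\nu\big(e^{f_0+g}-1\big).$$
The exponential in the statement is therefore at most $W$. □

#### 6.1.2. Proof of Theorem 2

**1. One inequality for each level.** Put $L=2\log(40/\varepsilon)$. For $j\in\mathbb Z$, put
$$b_j=2^jM,\qquad r_j=1+\frac{j_+}2,\qquad\theta_j=\frac{\varepsilon r_j}{10\,b_j},\qquad\sigma_j=s\wedge b_j-s\wedge b_{j-1}.$$
Thus $\sum_j\sigma_j=s$, and $\sigma_j=0$ for $j\ge1$.

Fix $j$ and a pair $a\subset a'$ in $\mathcal A$. Let $u_{j,a}$ be the projection of $s$ on the compact convex set $\{z\in S_a:\|z\|_\infty\le b_j\}$. For $z\in S_a$, define
$$f_{j,a,a'}(z)=(z-s\wedge b_j)\mathbb 1_{I_a}-\sigma_j\mathbb 1_{\mathbb X\setminus I_{a'}},$$
$$F_{j,a,a'}(z)=f_{j,a,a'}(u_{j,a})+c(z-u_{j,a})=c\,f_{j,a,a'}(z)-(c-1)f_{j,a,a'}(u_{j,a}).$$
Apply Proposition 4 with $f_0=\theta_jf_{j,a,a'}(u_{j,a})$, $g=c\theta_j(z-u_{j,a})$ and $v=c\theta_j$. It shows that the variable
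$$Z_{j,a,a'}=\sup_{z\in S_a}\Big\{\theta_j\bar N\big(F_{j,a,a'}(z)\big)-\nu\big(\phi(\theta_jF_{j,a,a'}(z))\big)-\frac{c\theta_j}2\big(\hat V_a+\|z-u_{j,a}\|^2\big)\Big\}$$
satisfies $\mathbb E\exp Z_{j,a,a'}\le1$.

**2. The variable $\xi$.** Set
$$\xi_j=\sup_{a\subset a'}\big\{Z_{j,a,a'}-Lr_j\Delta(a')\big\},\qquad\xi=\sum_j\frac{2\xi_j}{\theta_j}.$$
The pair $(\emptyset,\emptyset)$ and the inequality $\phi(-z)\le z$ for $z\ge0$ show that $\xi_j\ge-\theta_jN(\sigma_j)$. So the negative parts in the series sum to at most $2N(s)$, which is integrable.

If $a'\ne\emptyset$, then $Lr_j\Delta(a')\ge\Delta(a)+\Delta(a')+Lr_j-2$. Therefore
$$\mathbb E\xi_j\le\log\mathbb Ee^{\xi_j}\le\log\big(1+2e^{2-Lr_j}\big)\le2e^{2-Lr_j}.$$
Since $e^{-L/2}=\varepsilon/40$, it follows that
$$\mathbb E\xi\le\frac{40Me^{2-L}}\varepsilon\Big(2+\sum_{j\ge1}(\varepsilon/20)^j\Big)\le\frac{\varepsilon M}2 .$$

**3. Decomposition of $t-s$.** Given $m$ and $t\in S_m$, let
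$$a'_j=\{\lambda\in m:\|t_\lambda\|_\infty>b_{j-1}\},\qquad a_j=a'_j\setminus a'_{j+1}.$$
Put $t_j=\sum_{\lambda\in a_j}t_\lambda$, $u_j=u_{j,a_j}$ and $u=\sum_ju_j$. Only finitely many $a_j$ are nonempty, the sets $I_{a_j}$ are disjoint, and $t=\sum_jt_j$.

Since $\|t_j\|_\infty\le b_j$, the projection property gives $\langle s-u_j,t_j-u_j\rangle\le0$. Moreover $b_j<2\|t\|_\infty$ when $a_j\neq\emptyset$. This proves (5.1), which implies $\|u-s\|\le\|t-s\|$.

Let $z$ stand for $t$ or $u$, and write $f_j^z=f_{j,a_j,a'_j}(z_j)$. We claim that, pointwise,
$$\sum_jf_j^z=z-s,\qquad\sum_j|f_j^z|=|z-s|,\qquad\sum_j\frac{s\,(f_j^z)^2}{b_j\wedge M}\le(z-s)^2. \tag{6.1}$$

At a point of $I_{a_k}$ we have
$$f_j^z=0\ \ (j<k),\qquad f_k^z=z-s\wedge b_k,\qquad f_j^z=-\sigma_j\ \ (j>k).$$
If a term with $j>k$ is nonzero, then $s>b_k$, and so $f_k^z=z-b_k\le0$. Hence all the terms have the same sign. At a point outside all the $I_{a_k}$, we have $z=0$ and $f_j^z=-\sigma_j$ for every $j$. The two equalities in (6.1) follow.

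In both cases, whenever $f_j^z\neq0$, we have $(s-b_j)_+=\sum_{i>j}|f_i^z|$. We also have $|f_j^z|\le2b_j$ and $s/(b_j\wedge M)\le1+(s-b_j)_+/b_j$. Thus
$$\frac{s\,(f_j^z)^2}{b_j\wedge M}\le(f_j^z)^2+2|f_j^z|\sum_{i>j}|f_i^z| .$$
The right-hand sides sum to $(\sum_j|f_j^z|)^2$, which completes the proof of (6.1).

Let $F_j=F_{j,a_j,a'_j}(t_j)=cf_j^t-(c-1)f_j^u$. By (6.1),
$$\sum_jF_j=(t-s)+(c-1)(t-u),$$
and the series converges absolutely in $\mathbb L^1(N+\nu)$. By (6.1) and Minkowski's inequality,
$$\sum_j\frac{\nu(F_j^2)}{b_j\wedge M}\le\big(c\|t-s\|+(c-1)\|u-s\|\big)^2\le9\|t-s\|^2. \tag{6.2}$$

**4. Summation over the levels.** By the definition of $\xi_j$,
$$2\bar N(F_j)\le c\hat V_{a_j}+c\|t_j-u_j\|^2+\frac2{\theta_j}\nu\big(\phi(\theta_jF_j)\big)+\frac{20L}\varepsilon b_j\Delta(a'_j)+\frac{2\xi_j}{\theta_j}. \tag{6.3}$$
We sum over $j$. The first two terms contribute at most $c\hat V_m+c\|t-u\|^2$.

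For the third term, note that $F_j\le3b_j$, so $\theta_jF_j\le r_j/10$. We use $\phi(z)\le z^2e^{z_+}/2$, the identity $b_j=2^{j_+}(b_j\wedge M)$, and the bound
$$r_je^{r_j/10}\le e^{0.1+0.55j_+}\le\tfrac{10}9\,2^{j_+}.$$
They give
$$\frac2{\theta_j}\nu\big(\phi(\theta_jF_j)\big)\le\theta_je^{r_j/10}\nu(F_j^2)\le\frac\varepsilon9\,\frac{\nu(F_j^2)}{b_j\wedge M}.$$
By (6.2), these terms contribute at most $\varepsilon\|t-s\|^2$.

Finally, on the interval $[b_{j-2},b_{j-1}]$, whose length is $b_j/4$, the integrand defining $H_m(t)$ is at least $\Delta(a'_j)$. So $\sum_jb_j\Delta(a'_j)\le4H_m(t)$. As $80L/\varepsilon=\kappa_0$, we obtain (5.2). □

### 6.2. Model selection results

#### 6.2.1. Proof of Theorem 1

**1. Removing the highest point.** Realize $N$ as the projection on $\mathbb X$ of a Poisson process on $\{(x,y):0<y<s(x)\}$ with mean measure $\mu\otimes dy$. This process is finite, and its heights are almost surely distinct. Let $(X,Y)$ be its highest point, and put
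$$N'=N-\delta_X,\qquad s'=s\wedge Y,\qquad\bar N'=N'-s'\mu .$$
If there is no point, put $Y=0$ and $N'=0$, and read every value $g(X)$ as $0$.

By the Mecke formula [13], conditionally on $(X,Y)$, the process $N'$ is Poisson with intensity $s'$. With $Q(h)=\int(s-h)_+d\mu$, we have $\mathbb P(Y\le h)=e^{-Q(h)}$. Hence
$$\mathbb EY\le M^*:=\int_0^\infty\big(1\wedge Q(h)\big)\,dh .$$
For every $b\ge0$, we have $2\int_b^\infty Q(h)\,dh=\|(s-b)_+\|^2$. Take $b=\|s_m\|_\infty$, which is at most $\mathbb E\|\hat s_m\|_\infty\le\mathbb E\hat H_m$. We get, for every $m$,
$$M^*\le\mathbb E\hat H_m+\tfrac12\|s-s_m\|^2. \tag{6.4}$$

We apply Theorem 2 conditionally to $N'$, with $M=Y$. The variable $\xi$ constructed in its proof is jointly measurable in $(Y,N')$, since the projections $u_{j,a}$ depend continuously on $Y>0$ and the suprema may be taken over countable sets. When there is no point, all the $\hat s_m$ vanish, and we take $u=0$ and $\xi=0$. We thus have
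$$\mathbb E\xi\le\varepsilon M^*/2,\qquad\mathbb E\bar N'(s')=0. \tag{6.5}$$
Integrability follows from $\xi\ge-2N(s)$ and $|\bar N'(s')|\le N(s)+\|s\|^2$.

**2. A lower bound on the criterion.** Let $m\in\mathcal M$ and $t=\hat s_m$, and let $u$ be given by Theorem 2. For $g\in S_m$ we have $N(g)=\langle t,g\rangle$. By (5.1),
$$\bar N'(t-u)=\langle t-s',t-u\rangle-(t-u)(X)\ge\|t-u\|^2-3\|t\|_\infty ,$$
and also $\|t-u\|\le\|t-s'\|$. The empirical variance computed from $N'$ is at most $\hat V_m$. So (5.2) and (2.1) yield
$$2\bar N'(t-s')\le(2-c+\varepsilon)\|t-s'\|^2+c\hat V_m+(\kappa_0+6)\hat H_m+\xi .$$
On the other hand,
$$\gamma(t)=\|t-s'\|^2-\|s'\|^2-2\bar N'(t-s')-2\bar N'(s')-2t(X).$$
With $\beta=c-1-\varepsilon\in(0,1)$, we deduce that
$$\gamma(t)+c\hat V_m+(\kappa_0+8)\hat H_m\ge\beta\|t-s'\|^2-\|s'\|^2-2\bar N'(s')-\xi. \tag{6.6}$$

**3. Returning from $s'$ to $s$.** We have
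$$\|t-s'\|^2=\|t-s\|^2-(\|s\|^2-\|s'\|^2)+2\langle t,s-s'\rangle .$$
Let $t_-$ be the negative part of $t$. Since $0\le s'\le s$ and $\beta<1$,
$$\beta\|t-s'\|^2-\|s'\|^2\ge\beta\|t-s\|^2-\|s\|^2-2\langle t_-,s-s'\rangle. \tag{6.7}$$
Put $z=3/\varepsilon$. If $Q(Y)\le z$, then $\langle t_-,s-s'\rangle\le z\|t\|_\infty$. Otherwise we use $t_-\le|t-s|$. In both cases,
$$2\langle t_-,s-s'\rangle\le\frac6\varepsilon\hat H_m+\varepsilon\|t-s\|^2+\zeta,\qquad\zeta=\frac{\|s-s'\|^2}\varepsilon\,\mathbb 1_{Q(Y)>z}. \tag{6.8}$$
The function $Q$ is continuous and decreases to $0$, so $\mathbb P(Q(Y)>z)\le e^{-z}$. As $\|s-s'\|^2=2\int_Y^\infty Q(h)\,dh$ and $z\ge1$,
$$\mathbb E\zeta\le\frac2\varepsilon\int_0^\infty Q(h)e^{-\max(Q(h),z)}dh\le\frac{2ze^{-z}}\varepsilon M^*\le\frac{\varepsilon M^*}2. \tag{6.9}$$
The last step uses $2ze^{-z}/\varepsilon=6\varepsilon(\varepsilon^{-1}e^{-1/\varepsilon})^3\le6e^{-3}\varepsilon$.

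**4. Conclusion.** We have $\kappa_0+8+6/\varepsilon\le\kappa$. By (6.6)–(6.8), almost surely and for all $m$ simultaneously,
$$(c-1-2\varepsilon)\|s-\hat s_m\|^2\le\gamma(\hat s_m)+\mathrm{pen}(m)+\|s\|^2+2\bar N'(s')+\xi+\zeta .$$
Apply this to $\hat m$, bound its criterion by that of a fixed $m$, and take expectations. Since $\mathbb E\gamma(\hat s_m)=-\|s_m\|^2-V_m$, (6.5) and (6.9) give
$$(c-1-2\varepsilon)\,\mathbb E\|s-\tilde s\|^2\le\|s-s_m\|^2+\mathbb E\,\mathrm{pen}(m)-V_m+\varepsilon M^*.$$
By (6.4), $M^*\le\|s-s_m\|^2+\mathbb E\,\mathrm{pen}(m)-V_m$. This proves (2.2), and (2.3) is the case $c=2$. □

#### 6.2.2. Proof of Corollary 1

The function $\Delta(a)=|a|\log(3|\Lambda|)$ is a weight, since $\sum_{a\neq\emptyset}e^{-\Delta(a)}\le e^{1/3}-1$. The component of $\hat s_m$ in $E_\lambda$ is $\int K_\lambda(\cdot,y)\,dN_y$, and its sup-norm is at most $A\int K_\lambda(y,y)\,dN_y$. Hence $\hat H_m\le A\log(3|\Lambda|)\hat V_m$, and (2.2) applies with $c=2$. □

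### 6.3. Minimax results

The Kullback–Leibler divergence between Poisson processes with intensities $s$ and $t$ is $\int(s\log(s/t)-s+t)\,d\mu$. It is at most $\int(s-t)^2/t\,d\mu$, and at most half of this when $s\ge t$. For the lemmas of Fano and Assouad, see [19, Chapter 2].

#### 6.3.1. Proof of Proposition 1

Define $\delta_i>0$ by $w\delta_i^2=\frac12h_i\log q$, so that $\delta_i\le h_i$. On block $i$, let $s$ equal $h_i$, except on one of the $q$ cells, where it equals $h_i+\delta_i$. Let $\mathcal S$ be the set of these $q^D$ functions. The first property is clear.

Choose the exceptional cells independently and uniformly. Only the points of block $i$ carry information on its exceptional cell. On that block, each of the $q$ hypotheses is at divergence at most $\frac14\log q$ from the constant intensity $h_i$. By Fano's lemma, any rule misidentifies the cell with probability at least
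$$1-\frac{\frac14\log q+\log2}{\log q}\ge\frac14 .$$
Two hypotheses are at squared distance $h_i\log q$ on the block. So whenever the hypothesis nearest to $\hat s$ is wrong, the loss on the block is at least $\frac14h_i\log q$. Summing over the blocks gives the second property. □

#### 6.3.2. Proof of Proposition 2

Constants depend only on $\alpha,p,d$. Let $g\in C_c^\infty(0,1)$, and let $[x_i,x_i+l]$, $i\le k$, be subintervals of $[0,1]$ with disjoint interiors. The inequality $\omega_d(f,h)_p\le\min(2^d\|f\|_p,h^d\|f^{(d)}\|_p)$ gives, for any signs,
$$\Big\|\sum_{i\le k}\pm g\big((\cdot-x_i)/l\big)\Big\|_B\le C_g(kl)^{1/p}l^{-\alpha}. \tag{6.10}$$

Put $w=\rho/\bar M$. We first find $s_0\in\mathcal B(\rho,R/2)$ which is at least $c_1\bar M$ on an interval $U$ of length $c_1w$, for some $c_1\in(0,1]$.

Fix a probability density $g_0\in C_c^\infty(0,1)$ with $g_0\ge1$ on $[1/4,3/4]$. If $R>A_1\rho$, take
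$$s_0(x)=\frac\rho{A_2w}\,g_0\Big(\frac x{A_2w}\Big).$$
By (6.10), $\|s_0\|_B\le CRA_2^{-(\alpha+1-1/p)}$. Choose $A_2$ so that this is at most $R/4$, and then $A_1\ge4$ so that $A_2w\le1$. Then $\|s_0-\rho\|_B\le R/2$. If $R\le A_1\rho$, then $\bar M\le C\rho$, and $s_0=\rho$ is suitable.

Now fix $g\in C_c^\infty(0,1)$ with $\int g=0$ and $\|g\|_2=1$. Put
$$l=\Big(\frac{\bar Mw^{2/p}}{nR^2}\Big)^{\frac1{2\alpha+1}},\qquad k=\Big\lfloor\frac{c_1w}l\Big\rfloor,\qquad\delta^2=\frac{c_2\bar M}{nl}.$$
Consider the $2^k$ functions $s_0+\delta\sum_i\pm g((\cdot-x_i)/l)$, with disjoint bumps in $U$.

By (6.10), the perturbation has Besov norm at most $C\sqrt{c_2}\,R$. Since $\delta\to0$, for large $n$ these functions are at least $c_1\bar M/2$ on $U$. Changing one sign then gives a divergence of at most $8c_2/c_1$. For small $c_2$, all the functions belong to $\mathcal B(\rho,R)$ and this divergence is at most $1$.

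Assouad's lemma bounds the minimax risk from below by a constant times $k\delta^2l$. This is of order $\rho/(nl)=\psi_n$. □

#### 6.3.3. Proof of Proposition 3

Constants $C$ depend only on $\alpha,p,d$. The symbols $O$ and $o$ are uniform over $\mathcal B(\rho,R)$, but may depend on $\rho$ and $R$. Put $\alpha'=\alpha+1/2-1/p>1/2$.

**1. Approximation.** Let $\mathcal D_j$ be the partition into dyadic intervals of length $2^{-j}$. Let $\Pi_j$ be the orthogonal projection on the piecewise polynomials of degree less than $d$ on $\mathcal D_j$. These projections are uniformly bounded in $\mathbb L^p$, and Jackson's inequality [11, Chapter 12] gives $\|s-\Pi_js\|_p\le CR2^{-j\alpha}$.

Hence $g_i=(\Pi_{i+1}-\Pi_i)s$ satisfies $\|g_i\|_p\le CR2^{-i\alpha}$. For $J\in\mathcal D_j$ and $i\ge j$, equivalence of norms on polynomials and $p\le2$ give
$$\|g_i\mathbb 1_J\|_2\le C2^{i(1/p-1/2)}\|g_i\mathbb 1_J\|_p,\qquad\|g_i\|_\infty\le C2^{i/p}\|g_i\|_p .$$
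Write $e(J)=\|(s-\Pi_js)\mathbb 1_J\|_2$. Summing over $i\ge j$, and using $\|\Pi_js\|_\infty\le C\rho2^j$, we get
$$\sum_{J\in\mathcal D_j}e(J)^p\le CR^p2^{-j\alpha'p},\qquad\|s\|_\infty\le C\big(\rho2^j+R2^{-j(\alpha-1/p)}\big). \tag{6.11}$$
Taking $2^j$ of order $\bar M/\rho$ shows that $\|s\|_\infty\le C\bar M$.

**2. Choice of a partition.** We use adaptive splitting, in the manner of M. Birman and M. Solomyak [9], with a threshold that follows $s$.

As $\alpha>1/p$, the ball is equicontinuous. So there is $j_1$, independent of $n$ and $s$, such that $s$ oscillates by at most $\rho$ on each interval of $\mathcal D_{j_1}$. For a dyadic interval $J$ contained in $J_1\in\mathcal D_{j_1}$, put $h_J=\rho+\sup_{J_1}s$. Then
$$\rho\le h_J\le C\bar M,\qquad\sum_{J\in\mathcal D_j}h_J\le3\rho2^j\quad(j\ge j_1). \tag{6.12}$$

Starting from $\mathcal D_{j_1}$, halve an interval $J$ whenever $ne(J)^2>h_J$. By (6.11), this stops at depths $j$ with $2^j=O(n^{1/(2\alpha')})=o(n)$. The resulting partition $m$ thus belongs to $\mathcal M$ for large $n$.

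A halved interval satisfies $h_J\le h_J^{1-p/2}(ne(J)^2)^{p/2}$. Let $W$ be the sum of the $h_J$ over the nodes of $T(m)$ of depth at least $j_1$. Each halved interval contributes two children, so (6.11) and (6.12) give
$$W\le O(1)+C\sum_j\min\big(\rho2^j,\ \bar M^{1-p/2}(nR^2)^{p/2}2^{-j\alpha'p}\big)\le O(1)+Cn\psi_n .$$
In the last step we summed two geometric series and used $1+\alpha'p=p(2\alpha+1)/2$.

**3. The oracle bound.** The stopping rule gives $\|s-s_m\|^2=n\sum_{J\in m}e(J)^2\le W$. Also $V_m\le d\sum_{J\in m}\sup_Js\le dW$.

On $J\in m$ we have
$$|\hat s_m-s_m|\le\frac C{n|J|}\sum_{i<d}|\bar N(P_{J,i})|,$$
where the $P_{J,i}$ are the Legendre polynomials on $J$, which are bounded by $1$. Bernstein's inequality [16, Proposition 7] states that
$$\mathbb P\Big(|\bar N(f)|\ge\sqrt{2x\,\nu(f^2)}+x\|f\|_\infty/3\Big)\le2e^{-x}.$$
There are at most $n$ intervals in $m$, and $n|J|$ is at least a positive power of $n$ for large $n$. A union bound therefore gives $\mathbb E\|\hat s_m-s_m\|_\infty=o(1)$.

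At the nodes of depth at least $j_1$, we have $\sup_J|s_m|\le Ch_J$ and $h_J\ge\rho$. The other nodes contribute $O(1)$ to the expectation of (4.1). Hence $\mathbb E\hat H_m\le CW+O(1)$ for large $n$. Inequality (2.3) now gives
$$n\,\mathbb E\|s-\tilde s\|_2^2\le Cn\psi_n+O(1).$$
Since $n\psi_n\to\infty$, the proposition follows. □
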